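\documentclass[paper=a4,fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[left=2cm,right=2cm,top=2.9cm,bottom=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\LO}{L^2(\Omega)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Sobolev kernel interpolation beyond the native space at random nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The standard convergence theorems for kernel interpolation outside the native space need control of the mesh ratio, which grows polynomially for independent samples. We consider a Sobolev kernel of order $\tau>N/2$ on a bounded Lipschitz domain $\Omega\subset\R^N$, and $n$ independent nodes whose common density is bounded above and away from zero. For $N\ge3$ we prove, for every such kernel and every order, that the expected squared $\LO$-norm of the interpolant is at most a constant times the second moment of the data, uniformly in $n$. It follows that the interpolants of every $f\in\LO$ converge to $f$ in mean square. For $f\in W_2^\beta(\Omega)$, $0<\beta\le\tau$, they attain the optimal rate $n^{-\beta/N}$ without logarithmic loss, also when $\beta\le N/2$. The error caused by noise stays bounded by a multiple of its variance. For a class of kernels that contains all Mat\'ern kernels we settle every dimension: the same conclusions hold if $N=2$ and $\tau\le2$, and if $N=1$ and $\tau<5/4$. In all remaining cases there is a continuous function whose interpolants are not even bounded in probability in $\LO$.
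\end{abstract}

\noindent\textbf{\textit{Key words ---}} kernel interpolation, random nodes, convergence beyond the native space, Mat\'ern kernels, tempered overfitting

\medskip
\noindent\textbf{\textit{MSC ---}} 41A05, 41A25, 41A63, 46E22, 62G08

\section{Introduction}\label{sec1}

Kernel interpolation is routinely applied to functions whose smoothness is unknown, at nodes which the user has not chosen. Its theory covers each of these difficulties separately. Let $k$ be a kernel whose native space is the Sobolev space $W_2^\tau(\Omega)$, $\tau>N/2$, on a bounded Lipschitz domain $\Omega\subset\R^N$, and let $\Pi_nf$ be the interpolant of $f$ at a set $X_n$ of $n$ nodes. If $f$ belongs to the native space, a small fill distance $h_{X_n,\Omega}$ guarantees a small error \cite{W04}. If $f$ is rougher, the separation distance $q_{X_n}$ enters as well. The main results in this direction are the following.
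\begin{itemize}
\item[\textbf{(i)}] \cite[Thm.~4.2]{NWW06}. If $f\in W_2^\beta(\Omega)$ with $N/2<\lfloor\beta\rfloor\le\beta\le\tau$, then
\[
\|f-\Pi_nf\|_{\LO}\le C\,h_{X_n,\Omega}^{\beta}\bigl(h_{X_n,\Omega}/q_{X_n}\bigr)^{\tau-\beta}\|f\|_{W_2^\beta(\Omega)}.
\]
\item[\textbf{(ii)}] Ehring, Vogel and Haasdonk \cite{EVH25}. For nested quasi-uniform nodes with dense union and $\lfloor\tau\rfloor>N/2$, one has $\Pi_nf\to f$ in $\LO$ for every $f\in C(\overline\Omega)$.
\end{itemize}
The stability estimates of \cite{DS10,HNW10}, and the bounds for Gaussian process interpolation with overestimated smoothness in \cite{TW20,WBG21}, likewise depend on the mesh ratio $h_{X_n,\Omega}/q_{X_n}$.

\medskip
\noindent For independent uniformly distributed nodes, $q_{X_n}$ is of order $n^{-2/N}$ and the mesh ratio is at least of order $n^{1/N}$. Then (ii) does not apply, and up to logarithms the right-hand side of (i) is $n^{(\tau-2\beta)/N}$, which does not even tend to zero for $\beta\le\tau/2$. This is not due to a lack of information in the samples. Independent nodes permit optimal recovery of Sobolev functions by methods that adapt to the local node density \cite{KNS22,KS24}, and regularized kernel methods can be optimal for rough targets in noisy regression \cite{ZLL24}. The question is whether plain interpolation, which must fit every tight cluster of nodes exactly, can leave its native space at random nodes.

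\medskip
\noindent A companion question has been studied in learning theory. For noisy data, Sobolev kernel interpolation in fixed dimension is inconsistent \cite{RZ19,Buc22,HHLS23,KSNM26}. Mallinar et al.\ \cite{Mal22} predicted from a Gaussian universality ansatz that, for polynomially decaying eigenvalues, the risk nevertheless stays bounded; they called this tempered overfitting. The rigorous upper bounds known to us assume independent sub-Gaussian features \cite{CLKB24} or lose factors that grow with $n$ \cite{BS24}. For univariate ReLU networks, close pairs of nodes are known to make the squared risk unbounded \cite{JVS24}.

\medskip
\noindent\textbf{Main contributions.}
Let $(x_i,y_i)$ be independent and identically distributed, with a node density that is bounded above and away from zero on $\Omega$, and let $s_n$ interpolate the first $n$ pairs. We prove the inequality
\begin{equation}\label{eq:main}
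\E\|s_n\|_{\LO}^2\le C\,\E y_1^2\qquad\text{for all }n\ge1
\end{equation}
for every Sobolev kernel of every order if $N\ge3$, and for $\tau<N$ if $N\le2$ (Theorem~\ref{thm:stable}). No smoothness of the data is involved. Whenever \eqref{eq:main} holds, we obtain
\[
\E\|f-\Pi_nf\|_{\LO}^2\to0\quad\text{for }f\in\LO,\qquad
\E\|f-\Pi_nf\|_{\LO}^2\le Cn^{-2\beta/N}\|f\|_{W_2^\beta(\Omega)}^2\quad\text{for }0<\beta\le\tau,
\]
and overfitting is tempered (Theorem~\ref{thm:error}). No randomized method based on $n$ function values achieves a better rate on $W_2^\beta(\Omega)$ \cite{Hei08}. Thus, in mean square, both the mesh ratio and the condition $\beta>N/2$ disappear from (i), and both quasi-uniformity and continuity disappear from (ii).

\medskip
\noindent In dimensions one and two the answer depends on the order. For regular Sobolev kernels (Definition~\ref{def:kernel}), which include the Mat\'ern kernels of every smoothness $\nu=\tau-N/2>0$, we find the exact range (Theorem~\ref{thm:class}):
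\begin{center}
\begin{tabular}{c|c|c}
dimension & \eqref{eq:main} holds & divergence for some $f\in C(\overline\Omega)$\\ \hline
$N=1$ & $\nu<3/4$ & $\nu\ge3/4$\\
$N=2$ & $\nu\le1$ & $\nu>1$\\
$N\ge3$ & all $\nu$ & never
\end{tabular}
\end{center}
Divergence means that $\|\Pi_nf\|_{\LO}$ is not bounded in probability. In these cases the error caused by noise tends to infinity as well. The widely used Mat\'ern kernels with $\nu=3/2$ and $\nu=5/2$ therefore fail on the line and in the plane, and succeed from dimension three on. Since the eigenvalues decay like $j^{-2\tau/N}$, their decay rate alone does not decide whether overfitting is tempered.

\medskip
\noindent As in \cite{DS10,EVH25}, we compare the interpolant with a sum of localized functions that take the same values at the nodes, and as in \cite{KNS22,KS24} we measure gaps by a local radius. Three further ideas are needed. Clusters are handled by products of affine factors, whose second moments factorize and are finite precisely when $N\ge3$. Holes are handled by planting a fixed number of extra nodes in them and using exchangeability, which requires no decay of the Lagrange functions. At the critical orders, close pairs are resolved by differences of kernel translates.

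\medskip
\noindent Section~\ref{sec2} collects the background. Section~\ref{sec3} gives a general criterion for convergence at random nodes. Section~\ref{sec4} verifies it for $N\ge3$ and for $\tau<N$, and Section~\ref{sec5} treats the critical orders. Section~\ref{sec6} proves divergence and completes the classification. Section~\ref{sec7} lists what remains open.

\section{Background on kernel interpolation}\label{sec2}

Throughout, $\Omega\subset\R^N$ is a bounded Lipschitz domain, $\tau>N/2$ and $\nu:=\tau-N/2$. Balls $B(x,r)$ are open. For fractional $\tau$, the space $W_2^\tau$ carries the Slobodeckij norm, and $|\cdot|_{W_2^\tau}$ is its top-order seminorm. We write $\widehat u(\xi)=\int u(x)e^{-i\xi\cdot x}\dd x$.

\subsection{Sobolev kernels and random data}

\begin{definition}\label{def:kernel}
A \emph{Sobolev kernel of order $\tau$} is the reproducing kernel $k$ of a Hilbert space $\Hk$ which equals $W_2^\tau(\R^N)$ with an equivalent norm. It is \emph{regular} if $k(x,y)=\Phi(x-y)$, where $\widehat\Phi$ is smooth and even and
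\begin{equation}\label{eq:symbol}
\widehat\Phi(\xi)\ge c(1+|\xi|)^{-2\tau},\qquad|\partial^\alpha\widehat\Phi(\xi)|\le C_\alpha(1+|\xi|)^{-2\tau-|\alpha|}\quad\text{for all }\alpha .
\end{equation}
\end{definition}

\noindent Mat\'ern kernels, for which $\widehat\Phi(\xi)=c(\lambda^2+|\xi|^2)^{-\tau}$, are regular. Wendland's kernels are Sobolev kernels \cite[Thm.~10.35]{W04}. A kernel given only on $\Omega$, with native space equivalent to $W_2^\tau(\Omega)$, is also covered. Indeed, if $\mathcal E$ is a bounded extension operator, it is the restriction of the reproducing kernel for the equivalent norm $(\|u|_\Omega\|_k^2+\|u-\mathcal E(u|_\Omega)\|_{W_2^\tau(\R^N)}^2)^{1/2}$. For a regular kernel we have $\langle\Phi*\Psi,v\rangle_\Hk=\int\Psi v$ for $\Psi\in L^2(\R^N)$ and $v\in\Hk$.

For a finite set $Z\subset\Omega$, the interpolant $\Pi_Zf$ is the element of $\operatorname{span}\{k(z,\cdot):z\in Z\}$ that agrees with $f$ on $Z$. On $\Hk$ the map $\Pi_Z$ is the orthogonal projection onto this span, so the interpolant has minimal norm among all functions with the given values. The power function is
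\[
P_Z(x):=\|(I-\Pi_Z)k(x,\cdot)\|_\Hk=\sup\{v(x):v|_Z=0,\ \|v\|_\Hk\le1\}.
\]

We fix a probability measure $\mu$ on $\Omega$ whose density takes values in $[c_\mu,C_\mu]\subset(0,\infty)$. The data are independent, identically distributed pairs $(x_i,y_i)\in\Omega\times\R$, where $x_1$ has law $\mu$ and $\E y_1^2<\infty$. We put $X_m=\{x_1,\dots,x_m\}$ and $\Pi_m=\Pi_{X_m}$. The interpolant of the first $m$ pairs is
\[
s_m=\sum_{i\le m}\alpha_i\,k(x_i,\cdot)=\sum_{i\le m}y_i\,l_i ,
\]
where the $l_i$ are the Lagrange functions of $X_m$. The nodes are almost surely distinct, and $\Pi_mf$ is almost surely well defined for $f\in\LO$. Constants in $\lesssim$ and $\gtrsim$ depend only on $k$, $\Omega$, $c_\mu$, $C_\mu$, and on $\beta$ where it occurs.

\subsection{Sums of localized functions}

Given $n$, let $h:=n^{-1/N}$ be the typical node spacing, and put $\|u\|_{(h)}:=\|u(h\,\cdot)\|_{W_2^\tau(\R^N)}$. Since $h\le1$, scaling gives
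\begin{equation}\label{eq:scale}
\|u\|_{L^2(\R^N)}^2+h^{2\tau}\|u\|_\Hk^2\lesssim h^N\|u\|_{(h)}^2 .
\end{equation}
Fix $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1/2)$. For a node $x_i\in X_m$ let
\[
J_i:=\#\{j\le m:|x_j-x_i|\le2h\}.
\]

\begin{lemma}\label{lem:sum}
If $u_i\in W_2^\tau(\R^N)$ is supported in $B(x_i,h)$, then $\|\sum_iu_i\|_{(h)}^2\le2\sum_iJ_i\|u_i\|_{(h)}^2$ and $|\sum_iu_i|^2\le\sum_iJ_i|u_i|^2$ pointwise.
\end{lemma}
\begin{proof}
Let $I(x)=\{i:x\in B(x_i,h)\}$. Every $i\in I(x)$ satisfies $J_i\ge\#I(x)$, so $|\sum_{i\in I}c_i|^2\le\sum_{i\in I}J_ic_i^2$ for all $I\subset I(x)$ and all real $c_i$. Apply this to the values $\partial^\alpha u_i(x)$. For the Slobodeckij seminorm, apply it to $\partial^\alpha u_i(x)-\partial^\alpha u_i(x')$ on the two sets $I(x)$ and $I(x')\setminus I(x)$. Then integrate.
\end{proof}

\noindent We call $x_i$ \emph{isolated} in $X_m$ if all other nodes have distance greater than $h$ from it. For such a node, $b_i:=\chi((\cdot-x_i)/h)$ satisfies $b_i(x_j)=\delta_{ij}$, and hence $\alpha_i=\langle s_m,b_i\rangle_\Hk$. The isolated nodes are $h$-separated. Lemma~\ref{lem:sum}, applied to these nodes alone, and \eqref{eq:scale} give $\|\sum c_ib_i\|_\Hk^2\lesssim h^{-2\nu}\sum c_i^2$ and $\|\sum c_ib_i\|_{L^2}^2\lesssim h^N\sum c_i^2$. By duality,
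\begin{equation}\label{eq:bessel}
\sum_{x_i\text{ isolated}}\langle u,b_i\rangle_\Hk^2\lesssim h^{-2\nu}\|u\|_\Hk^2,\qquad
\sum_{x_i\text{ isolated}}\Bigl(\int\Psi b_i\Bigr)^2\lesssim h^N\|\Psi\|_{L^2}^2 .
\end{equation}

\subsection{Bounds for functions with scattered zeros at local scales}\label{sec:levels}

Choose a finite subset of $B(0,1/2)$ that is unisolvent for polynomials of degree less than $\tau$. Small perturbations of this set are uniformly unisolvent. By the interior cone condition there is $r_*\in(0,1]$ such that, for $a\in\Omega$ and $r\le r_*$, the set $\Omega\cap B(a,r)$ contains a ball of radius comparable to $r$. Moving the unisolvent set into this ball, we obtain a fixed number of \emph{test balls} in $\Omega\cap B(a,r)$, of radius $\kappa r$ with $\kappa=\kappa(\Omega,\tau)\le1$, such that
\begin{equation}\label{eq:norming}
\|p\|_{L^\infty(B(a,4r))}\lesssim\max_{z\in Z\cap B(a,r)}|p(z)|\qquad(\deg p<\tau)
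\end{equation}
for every finite set $Z$ that meets each of them.

Set $q:=\lceil4\tau/N\rceil$. Choose $c_q>0$ so that a ball of radius $\kappa/2$ contains $q$ balls of radius $c_q$ whose distances from each other and from its complement are at least $c_q$. Define
\[
t_\ell:=2^{\ell+1}/c_q,\qquad r_\ell:=t_\ell h,\qquad L:=\min\{\ell\ge0:r_\ell>r_*\}.
\]
Then $r_L$ is comparable to $1$. For $0\le\ell\le L$ let $A_\ell$ be a maximal $r_\ell$-separated subset of $\Omega$; we regard the $A_\ell$ as disjoint index sets. For $a\in A_\ell$ put $B_a=B(a,2r_\ell)$ and $B_a^*=B(a,4r_\ell)$. At each level the balls $B_a$ cover $\Omega_h:=\{x:\operatorname{dist}(x,\Omega)<h\}$, and the balls $B_a^*$ have bounded overlap. For $\ell<L$ we fix test balls for $(a,r_\ell)$ and call them test balls of level $\ell$.

\begin{definition}
A point $a\in A_\ell$ is \emph{full} for $Z$ if $\ell=L$, or if $Z$ meets every test ball of $a$. The \emph{level} $\ell_Z(x)$ of $x\in\Omega_h$ is the least $\ell$ such that $x\in B_a$ for some $a\in A_\ell$ which is full for $Z$.
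\end{definition}

\begin{lemma}\label{lem:zeros}
Let $v\in\Hk$ vanish on $Z$. If $a\in A_\ell$ is full for $Z$, then
\begin{equation}\label{eq:zeros1}
\|v\|_{L^\infty(B_a^*)}\lesssim r_\ell^\nu\|v\|_{W_2^\tau(B_a^*)}\qquad\text{and}\qquad P_Z\lesssim r_\ell^\nu\ \text{ on }B_a^*.
\end{equation}
Moreover,
\begin{equation}\label{eq:zeros2}
\sum_{a\in A_\ell\text{ full}}\|v\|_{L^2(B_a^*)}^2\lesssim r_\ell^{2\tau}\|v\|_\Hk^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $\ell=L$ the first bound is the Sobolev embedding. Let $\ell<L$. The Bramble--Hilbert lemma (see \cite{DuS80} for fractional orders), the Sobolev embedding and scaling give a polynomial $p$ of degree less than $\tau$ with $\|v-p\|_{L^\infty(B_a^*)}\lesssim r_\ell^\nu|v|_{W_2^\tau(B_a^*)}$. The same bound holds for $|p|$ on $Z\cap B_a^*$, and then on all of $B_a^*$ by \eqref{eq:norming}. This proves the first bound, which implies the second. Squaring, multiplying by $|B_a^*|$ and using the bounded overlap gives \eqref{eq:zeros2}.
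\end{proof}

\section{A criterion for convergence at random nodes}\label{sec3}

The following property takes the place of the uniform boundedness of the interpolation operators in \cite{EVH25}.

\begin{definition}\label{def:stable}
The kernel $k$ is \emph{mean-square stable} for $(\Omega,\mu)$ if \eqref{eq:main} holds with one constant $C$ for all $n$ and all laws of $(x_1,y_1)$ with first marginal $\mu$.
\end{definition}

\noindent A global sampling inequality would charge the whole error to the largest hole in $X_n$, and would lose a power of $\log n$. That loss would already prevent convergence for general continuous functions. The next proposition avoids it, in every dimension and for every Sobolev kernel.

\begin{proposition}\label{prop:holes}
Let $F\in\LO$ be deterministic and $h=n^{-1/N}$. Suppose that for both $m=n$ and $m=n+q$ there is a random function $G_m\in\Hk$ with $G_m(x_i)=y_i$ for $i\le m$, such that
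\begin{equation}\label{eq:crit}
\E\Bigl[\|F-G_m\|_{\LO}^2+h^{2\tau}\|G_m-s_m\|_\Hk^2+h^{2\tau+2\nu}\!\!\sum_{x_i\text{ isolated in }X_m}\!\!\alpha_i^2\Bigr]\le\Gamma ,
\end{equation}
where the $\alpha_i$ are the coefficients of $s_m$. Then $\E\|F-s_n\|_{\LO}^2\lesssim\Gamma$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Decomposition by levels.}
Since $G_m-s_m$ vanishes on $X_m$, \eqref{eq:zeros2} and \eqref{eq:crit} give
\begin{equation}\label{eq:fullpart}
\E\sum_{a\in A_\ell\text{ full for }X_m}\|F-s_m\|_{L^2(\Omega\cap B_a)}^2\lesssim t_\ell^{2\tau}\,\Gamma,\qquad m\in\{n,n+q\}.
\end{equation}
With $m=n$ and $\ell=0$, this bounds the contribution of the points of level $0$.

Suppose that $\ell_{X_n}(x)=\ell\ge1$. Then $x\in B_a$ for a full $a\in A_\ell$, and $x\in B_{a'}$ for some $a'\in A_{\ell-1}$ which is not full. So a test ball $Q$ of $a'$ contains no node, and $Q\subset B_a^*$ because $|a-a'|<3r_\ell$. Let $\mathcal Q_a$ be the family of test balls of level $\ell-1$ contained in $B_a^*$; its cardinality is bounded. The expected integral of $|F-s_n|^2$ over the points of $\Omega$ of level $\ell$ is at most $\sum_{a\in A_\ell}\sum_{Q\in\mathcal Q_a}T(a,Q)$, where
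\[
T(a,Q):=\E\Bigl[\one\{X_n\cap Q=\emptyset,\ a\text{ full for }X_n\}\,\|F-s_n\|_{L^2(\Omega\cap B_a)}^2\Bigr].
\]

\medskip\noindent
\textbf{Step 2: Planting nodes in the hole.}
The ball $Q$ has radius $\kappa r_\ell/2$. It therefore contains balls $Q_1,\dots,Q_q$ of radius $c_qr_\ell$ whose distances from each other and from the complement of $Q$ are at least $c_qr_\ell>h$. Each satisfies $\mu(Q_j)\gtrsim t_\ell^N/n$.

Let $Y$ be the event that $X_{n+q}$ has exactly one node in each $Q_j$ and no other node in $Q$. Put $Z=X_{n+q}\setminus Q$, and let $s^Q$ interpolate the data at $Z$. The event $Y$ is the disjoint union of $(n+q)!/n!\ge n^q$ events, according to which indices fall into $Q_1,\dots,Q_q$. One of them is
\[
\{x_1,\dots,x_n\notin Q,\quad x_{n+j}\in Q_j\ \text{ for }1\le j\le q\},
\]
and on it $Z=X_n$ and $s^Q=s_n$. Exchangeability and independence give
\[
\E\Bigl[\one_Y\one\{a\text{ full for }Z\}\|F-s^Q\|_{L^2(\Omega\cap B_a)}^2\Bigr]=\frac{(n+q)!}{n!}\prod_{j=1}^q\mu(Q_j)\;T(a,Q)\gtrsim t_\ell^{Nq}\,T(a,Q).
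\]

\medskip\noindent
\textbf{Step 3: Removing the planted nodes.}
Assume that $Y$ occurs and that $a$ is full for $Z$. With the coefficients $\alpha_i$ of $s_{n+q}$,
\[
s_{n+q}-s^Q=(I-\Pi_Z)s_{n+q}=\sum_{x_i\in Q}\alpha_i\,(I-\Pi_Z)k(x_i,\cdot).
\]
The function $(I-\Pi_Z)k(x_i,\cdot)$ vanishes on $Z$ and has norm $P_Z(x_i)\lesssim r_\ell^\nu$. By \eqref{eq:zeros1} it is $O(r_\ell^{2\nu})$ on $B_a$. The $q$ nodes in $Q$ are isolated, and $4\nu+N=2\tau+2\nu$. Hence
\[
\|F-s^Q\|_{L^2(\Omega\cap B_a)}^2\lesssim\|F-s_{n+q}\|_{L^2(\Omega\cap B_a)}^2+r_\ell^{2\tau+2\nu}\sum_{x_i\in B_a^*\text{ isolated}}\alpha_i^2 .
\]
Note that $a$ is full for $X_{n+q}$ as well. We sum over $a$ and $Q$ and use Step 2, \eqref{eq:fullpart}, \eqref{eq:crit} and the bounded overlap. This yields
\[
\sum_{a\in A_\ell}\sum_{Q\in\mathcal Q_a}T(a,Q)\lesssim t_\ell^{2\tau+2\nu-Nq}\,\Gamma\le t_\ell^{-N}\Gamma,
\]
because $Nq\ge4\tau=2\tau+2\nu+N$. The sum over $\ell\ge1$ is geometric.
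\end{proof}

\begin{corollary}\label{cor:energy}
Let $F\in\LO$, and let $G_m\in\Hk$ interpolate the first $m$ data for $m\in\{n,n+q\}$. Then
\[
\E\|F-s_n\|_{\LO}^2\lesssim\max_m\E\bigl[\|F-G_m\|_{\LO}^2+h^{2\tau}\|G_m\|_\Hk^2\bigr].
\]
In particular, $\E\|g-\Pi_ng\|_{\LO}^2\lesssim n^{-2\tau/N}\|g\|_\Hk^2$ for every $g\in\Hk$.
\end{corollary}
\begin{proof}
Since $s_m=\Pi_mG_m$, both $\|s_m\|_\Hk$ and $\|G_m-s_m\|_\Hk$ are at most $\|G_m\|_\Hk$. The coefficient sum in \eqref{eq:crit} is bounded by \eqref{eq:bessel}. For the last claim take $y_i=g(x_i)$ and $F=G_m=g$.
\end{proof}

\begin{theorem}\label{thm:error}
Let $k$ be mean-square stable for $(\Omega,\mu)$. For every $f\in\LO$ and every law of the data,
\begin{equation}\label{eq:oracle}
\E\|f-s_n\|_{\LO}^2\lesssim\E\bigl(y_1-f(x_1)\bigr)^2+\inf_{g\in\Hk}\Bigl(\|f-g\|_{\LO}^2+n^{-2\tau/N}\|g\|_\Hk^2\Bigr).
\end{equation}
In particular, $\E\|f-\Pi_nf\|_{\LO}^2\to0$ for every $f\in\LO$, and
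\[
\E\|f-\Pi_nf\|_{\LO}^2\lesssim n^{-2\beta/N}\|f\|_{W_2^\beta(\Omega)}^2\qquad\text{for }f\in W_2^\beta(\Omega),\ 0<\beta\le\tau .
\]
The constants also depend on the constant in \eqref{eq:main}.
\end{theorem}
\begin{proof}
For $g\in\Hk$, the function $s_n-\Pi_ng$ interpolates the independent, identically distributed pairs $(x_i,y_i-g(x_i))$. By stability, its expected squared norm is $\lesssim\E(y_1-f(x_1))^2+\|f-g\|_{\LO}^2$. Corollary~\ref{cor:energy} bounds $g-\Pi_ng$, and \eqref{eq:oracle} follows. The infimum tends to zero because the restrictions of functions in $\Hk$ are dense in $\LO$. If $f\in W_2^\beta(\Omega)$, extend $f$ boundedly to $\R^N$ and let $g$ be its part with frequencies $|\xi|\le1/h$. Then
\begin{equation}\label{eq:K}
\|f-g\|_{\LO}+h^\tau\|g\|_\Hk\lesssim h^\beta\|f\|_{W_2^\beta(\Omega)},
\end{equation}
which gives the rate.
\end{proof}

\section{Stability of all Sobolev kernels for $N\ge3$ and for $\tau<N$}\label{sec4}

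Let $m\le(q+1)n$. To describe the neighborhood of a node $x_i\in X_m$, we use the coordinates
\[
z=(x-x_i)/h,\qquad z_j=(x_j-x_i)/h\quad(j\ne i).
\]
Conditionally on $(x_i,y_i)$, the points $z_j$ are independent, with densities at most $C_\mu/n$.

\begin{lemma}\label{lem:local}
Let $N\ge3$ or $\tau<N$. There are functions $g_i$, supported in $B(x_i,h)$ and depending only on $X_m$ and $h$, such that $g_i(x_j)=\delta_{ij}$ and
\[
\E\bigl[J_i\|g_i\|_{(h)}^2\bigm|x_i,y_i\bigr]\lesssim1 .
\]
\end{lemma}
\begin{proof}
If $N\ge3$, set $\theta=1$ and
\begin{equation}\label{eq:product}
g_i(x_i+hz):=\chi(z)\prod_{j:\,|z_j|<1}\Bigl(1-\frac{z\cdot z_j}{|z_j|^2}\Bigr).
\end{equation}
This function equals $1$ at $z=0$ and vanishes at every $z_j$. By the Leibniz rule, the norm $\sum_{|\alpha|\le\lceil\tau\rceil}\|\partial^\alpha u\|_{L^\infty(B(0,1))}/\alpha!$ is submultiplicative. The $j$th factor has norm at most $(2+\sqrt N)/|z_j|$.

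If $N\le2$ and $\tau<N$, set $\theta=\nu$ and $g_i(x_i+hz):=\chi(z/d)$, where $d=\min\{1,\min_j|z_j|\}$. Then $\|g_i\|_{(h)}\lesssim d^{-\nu}$.

In both cases $2\theta<N$ and $\|g_i\|_{(h)}\lesssim\prod_{|z_j|<1}C|z_j|^{-\theta}$. Also $J_i\le\prod_{|z_j|\le2}2$. With a sufficiently large constant $C'$ and $\varphi(z):=C'|z|^{-2\theta}\one\{|z|\le2\}$, it follows that
\[
J_i\|g_i\|_{(h)}^2\lesssim\prod_{j\ne i}\bigl(1+\varphi(z_j)\bigr).
\]
The function $\varphi$ is integrable. By independence, the conditional expectation of the product is at most
\[
\bigl(1+C_\mu\|\varphi\|_{L^1}/n\bigr)^{m-1}\le\exp\bigl((q+1)C_\mu\|\varphi\|_{L^1}\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:stable}
Let $k$ be a Sobolev kernel of order $\tau>N/2$, and assume that $N\ge3$ or $\tau<N$. Then $k$ is mean-square stable for $(\Omega,\mu)$, and the conclusions of Theorem~\ref{thm:error} hold.
\end{theorem}
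\begin{proof}
The function $G_m=\sum_{i\le m}y_ig_i$ interpolates the data. By \eqref{eq:scale}, Lemmas~\ref{lem:sum} and~\ref{lem:local}, and $h^N=1/n$,
\begin{equation}\label{eq:Gbound}
\E\bigl[\|G_m\|_{L^2}^2+h^{2\tau}\|G_m\|_\Hk^2\bigr]\lesssim\frac1n\sum_{i\le m}\E\bigl[y_i^2J_i\|g_i\|_{(h)}^2\bigr]\lesssim\E y_1^2 .
\end{equation}
Apply Corollary~\ref{cor:energy} with $F=0$.
\end{proof}

\noindent Any positive amount of smoothness also gives convergence along almost every nested sequence of nodes.

\begin{corollary}\label{cor:as}
Under the assumptions of Theorem~\ref{thm:stable}, let $f\in W_2^\beta(\Omega)$ with $0<\beta\le\tau$. Then, almost surely,
\[
\|f-\Pi_nf\|_{\LO}=O\bigl(n^{-\beta/N}(\log n)^{1+\tau/N}\bigr).
\]
\end{corollary}
\begin{proof}
Let $n=2^p$, take $g$ as in \eqref{eq:K}, and put $G=g+\sum_{i\le2n}(f-g)(x_i)\,g_i$, with the $g_i$ of $X_{2n}$. By \eqref{eq:Gbound}, the variable $R_p=\|f-G\|_{\LO}^2+h^{2\tau}\|G\|_\Hk^2$ has expectation $O(h^{2\beta})$. Markov's inequality and the Borel--Cantelli lemma show that almost surely $R_p\le p^2h^{2\beta}$ for large $p$.

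Let $\ell$ be minimal with $t_\ell^N\ge Kp$; then $\ell<L$ for large $p$. There are $O(2^p)$ test balls of level $\ell$, and each misses $X_n$ with probability at most $e^{-cKp}$. If the constant $K$ is large, then almost surely all $a\in A_\ell$ are full for $X_n$ once $p$ is large. For $n\le n'\le2n$, the function $G-\Pi_{n'}f=(I-\Pi_{n'})G$ vanishes on $X_n$ and has norm at most $\|G\|_\Hk$. Now \eqref{eq:zeros2} gives $\|f-\Pi_{n'}f\|_{\LO}^2\lesssim p^{2\tau/N}R_p$.
\end{proof}

\section{Stability of regular kernels at the critical orders}\label{sec5}

In this section $k$ is regular and
\begin{equation}\label{eq:critical}
N=1,\ \tfrac12\le\nu<\tfrac34,\qquad\text{or}\qquad N=2,\ \nu=1 .
\end{equation}
In particular $\tau\le2$. Close pairs now make the expected native space norm of $G_m$ infinite, so Corollary~\ref{cor:energy} cannot be used. The large part of this norm can, however, be carried by differences of kernel translates, and these are reproduced exactly by the interpolation.

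\subsection{Local functions built from the kernel}

Choose an even, nonnegative $\psi_0\in C_c^\infty(B(0,1/6))$ with integral one. Define $\psi\in C_c^\infty(B(0,1/2))$ by $1-\widehat\psi=(1-\widehat\psi_0)^3$, and put $\psi_h=h^{-N}\psi(\cdot/h)$. Let
\[
\Theta(z):=h^{-2\nu}(\Phi-\Phi*\psi_h)(hz),\qquad\gamma(z):=\Theta(0)-\Theta(z),\qquad
A(z):=\begin{cases}|z|^{1-2\nu},&N=1,\\ \bigl(|z|\log(1/|z|)\bigr)^{-1},&N=2.\end{cases}
\]
The function $A$ is square integrable near the origin. This is where $\nu<3/4$ is needed for $N=1$, and where the logarithm is needed for $N=2$.

\begin{lemma}\label{lem:theta}
Uniformly in $h\le1$, we have $\|\nabla\Theta\|_{L^2}\lesssim1$ and $\gamma(z)\gtrsim|z|/A(z)$ for $0<|z|\le1/16$. For $1\le|\alpha|\le3$,
\begin{equation}\label{eq:theta}
|\partial^\alpha\Theta(z)|\lesssim|z|^{2\nu-|\alpha|}\log(4/|z|)\quad(0<|z|\le2),\qquad|\partial^\alpha\Theta(z)|\lesssim|z|^{-3}\quad(|z|\ge1/4).
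\end{equation}
\end{lemma}
\begin{proof}
The Fourier transform $\widehat\Theta(\xi)=h^{-2\tau}\widehat\Phi(\xi/h)(1-\widehat\psi_0(\xi))^3$ is even and nonnegative. By \eqref{eq:symbol},
\[
|\partial^\alpha\widehat\Theta(\xi)|\lesssim\min\{1,|\xi|^6\}|\xi|^{-2\tau-|\alpha|},\qquad\widehat\Theta(\xi)\gtrsim|\xi|^{-2\tau}\quad(|\xi|\ge1).
\]
Since $4\tau-2>N$, Plancherel's theorem bounds $\nabla\Theta$. Next,
\[
\gamma(z)=(2\pi)^{-N}\int(1-\cos\xi\cdot z)\,\widehat\Theta(\xi)\dd\xi\gtrsim|z|^2\int_1^{1/|z|}r^{1-2\nu}\dd r\gtrsim|z|/A(z).
\]
Finally, write $\Theta=\sum_{\lambda\in2^{\mathbb Z}}\Theta_\lambda$, using an even, smooth dyadic partition of unity in frequency. Integration by parts gives, for every $M$,
\[
|\partial^\alpha\Theta_\lambda(z)|\le C_{\alpha,M}\min\{1,\lambda^6\}\lambda^{|\alpha|-2\nu}(1+\lambda|z|)^{-M}.
\]
Summation over $\lambda$ yields the second bound in \eqref{eq:theta}, and the first one for $|\alpha|\ge2\ge2\nu$. For $|\alpha|=1$ and $\lambda\le1/|z|$ we use instead that $\nabla\Theta_\lambda(0)=0$, so that $|\nabla\Theta_\lambda(z)|\lesssim|z|\min\{1,\lambda^6\}\lambda^{2-2\nu}$.
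\end{proof}

\noindent Let $m\in\{n,n+q\}$, fix a node $x_i\in X_m$, and use the coordinates of Section~\ref{sec4}. Let $\varepsilon$ be the smallest of the numbers $|z_j|$, attained at $z_*$, and let $\rho$ be the minimum of $1$ and the second smallest. Missing distances count as infinite. We define functions of $z$ in two cases.
\begin{itemize}
\item If $\varepsilon\ge\rho/16$, put $g(z)=\chi(z/\min\{1,\varepsilon\})$, $D=0$ and $A_i=0$.
\item If $\varepsilon<\rho/16$, put $A_i=A(z_*)$ and
\[
D(z)=\frac{\Theta(z)-\Theta(z-z_*)}{2\gamma(z_*)},\qquad g(z)=\chi(z/\rho)\Bigl(\frac12+D(z)\Bigr).
\]
\end{itemize}
In the second case $D(0)=1/2$ and $D(z_*)=-1/2$. So in both cases $g$ is supported in $B(0,1)$, equals $1$ at the origin, and vanishes at all $z_j$. Put
\[
w:=g-D,\qquad M_i:=\rho^{-\nu}+A_i\,\rho^{\nu-1}\log^2(4/\rho).
\]

\begin{lemma}\label{lem:dipole}
We have
\begin{equation}\label{eq:wbounds}
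\|g\|_{L^2}+\|\chi w\|_{W_2^\tau}\lesssim M_i,\qquad|\partial^\alpha((1-\chi)w)(z)|\lesssim M_i(1+|z|)^{-3}\quad(|\alpha|\le2).
\end{equation}
Moreover, for every measurable set $Q\subset\Omega$, which may depend on $x_i$,
\begin{equation}\label{eq:Mmoment}
\E\bigl[J_iM_i^2\,\one\{X_m\cap Q=\emptyset\}\bigm|x_i,y_i\bigr]\lesssim e^{-n\mu(Q)} .
\end{equation}
\end{lemma}
\begin{proof}
In the first case \eqref{eq:wbounds} follows by scaling. In the second case,
\[
w=\tfrac12\chi(\cdot/\rho)-\bigl(1-\chi(\cdot/\rho)\bigr)D ,
\]
and the last term lives on $|z|\ge\rho/2>8\varepsilon$. There the mean value theorem and Lemma~\ref{lem:theta} give, for $|\alpha|\le2$,
\[
|\partial^\alpha D(z)|\lesssim A_i|z|^{2\nu-1-|\alpha|}\log(4/|z|)\quad(|z|\le1),\qquad|\partial^\alpha D(z)|\lesssim A_i|z|^{-3}\quad(|z|\ge1/2).
\]
This implies the bound for $(1-\chi)w$. Split $\chi\,(1-\chi(\cdot/\rho))D$ smoothly into $O(\log(4/\rho))$ pieces supported on dyadic annuli of radius $\delta$, with $\rho\lesssim\delta\le1$. By scaling and $\tau\le2$, each piece has $W_2^\tau$-norm
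\[
\lesssim A_i\,\delta^{2\nu-1}\log(4/\delta)\,\delta^{-\nu}\lesssim A_i\,\rho^{\nu-1}\log(4/\rho).
\]
The term $\frac12\chi\,\chi(\cdot/\rho)$ has norm $O(\rho^{-\nu})$. Finally, $\|D\|_{L^2}\le\varepsilon\|\nabla\Theta\|_{L^2}/\gamma(z_*)\lesssim A_i$, and $g=w+D$. This proves \eqref{eq:wbounds}.

For \eqref{eq:Mmoment}, we sum over the possible indices of the two nearest neighbors:
\[
M_i^2\lesssim1+\sum_j\varphi_1(z_j)+\sum_{j\ne j'}\varphi_2(z_j,z_{j'}),
\]
where $\varphi_1(z)=A(z)^2\one\{|z|<1/16\}$ and
\[
\varphi_2(z,z')=\one\{|z|\le|z'|\le1\}\Bigl(|z'|^{-2\nu}+\varphi_1(z)\,|z'|^{2\nu-2}\log^4(4/|z'|)\Bigr).
\]
Both functions are integrable. Indeed, integrating $\varphi_2$ in $z$ gives $O(|z'|^{1-2\nu}\log^4(4/|z'|))$ if $N=1$, and $O(\log^4(4/|z'|))$ if $N=2$.

Multiply by $J_i=1+\sum_j\one\{|z_j|\le2\}$. Then $J_iM_i^2$ is bounded by a sum of terms, each of which is an integrable function of $r\le3$ distinct points $z_j$. There are $O(n^r)$ terms with $r$ points, and each has conditional expectation $O(n^{-r})$. Independently of such a term, the other nodes, of which there are at least $n-4$, all avoid $Q$ with probability at most $e^4e^{-n\mu(Q)}$.
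\end{proof}

\subsection{Verification of the criterion}

\begin{theorem}\label{thm:critical}
Let $k$ be a regular Sobolev kernel of order $\tau$, where either $N=1$ and $1\le\tau<5/4$, or $N=2$ and $\tau=2$. Then $k$ is mean-square stable for $(\Omega,\mu)$, and the conclusions of Theorem~\ref{thm:error} hold.
\end{theorem}

\begin{proof}
We verify \eqref{eq:crit} with $F=0$ and $\Gamma\lesssim\E y_1^2$.

\medskip\noindent
\textbf{Step 1: Decomposition of an extension of the data.}
Let $g_i,w_i,D_i$ be the functions $g,w,D$ of the node $x_i$, written in the variable $x$. If $D_i\ne0$, let $x_{i^*}$ be the nearest neighbor of $x_i$ and put $c_i=h^{-2\nu}/(2\gamma(z_*))$. By the definition of $\Theta$,
\[
D_i=c_i\bigl(k(x_i,\cdot)-k(x_{i^*},\cdot)\bigr)-\Phi*\Psi_i,\qquad\Psi_i:=c_i\bigl(\psi_h(\cdot-x_i)-\psi_h(\cdot-x_{i^*})\bigr).
\]
If $D_i=0$, put $\Psi_i=0$. The function $\Psi_i$ is supported in $B(x_i,h)$, and $h^{2\tau}\|\Psi_i\|_{L^2}\lesssim h^{N/2}A_i\lesssim h^{N/2}M_i$. The function $G:=\sum_iy_ig_i$ interpolates the data, and
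\begin{equation}\label{eq:decomp}
G=S+W-\Phi*\Psi,\qquad W:=\sum_iy_iw_i,\qquad\Psi:=\sum_iy_i\Psi_i ,
\end{equation}
where $S$ is a linear combination of translates $k(x_j,\cdot)$ at nodes that are not isolated. We claim that
\begin{equation}\label{eq:three}
\|G\|_{L^2}^2+h^{2\tau}\|W\|_\Hk^2+h^{4\tau}\|\Psi\|_{L^2}^2\lesssim\frac1n\sum_iy_i^2J_iM_i^2 .
\end{equation}
For $G$, for $\Psi$, and for the part of $W$ formed by the functions $\chi w$, this follows from Lemma~\ref{lem:sum}, \eqref{eq:scale} and \eqref{eq:wbounds}. Let $W'$ be the part formed by the functions $(1-\chi)w$, and group the nodes by the cubes $R$ of a grid of width $h$. The pointwise bound in \eqref{eq:wbounds} and Young's inequality on $\mathbb Z^N$, which applies since $3>N$, give
\[
\|W'(h\,\cdot)\|_{W_2^2(\R^N)}^2\lesssim\sum_R\Bigl(\sum_{x_i\in R}|y_i|M_i\Bigr)^2\le\sum_iy_i^2J_iM_i^2 .
\]
As $\tau\le2$, this proves \eqref{eq:three}. By \eqref{eq:Mmoment} with $Q=\emptyset$, the right-hand side of \eqref{eq:three} has expectation $\lesssim\E y_1^2$.

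\medskip\noindent
\textbf{Step 2: The native space error.}
Let $u:=G-s_m$. It vanishes on $X_m$, so it is orthogonal to $s_m$ and to $S$. Thus
\[
\|u\|_\Hk^2=\langle G,u\rangle_\Hk=\langle W,u\rangle_\Hk-\int\Psi u .
\]
The function $\Psi$ is supported in $\Omega_h$. Let $U_\ell\subset\Omega_h$ be the set of points of level $\ell$ with respect to $X_m$. By \eqref{eq:zeros2}, $\|u\|_{L^2(U_\ell)}\lesssim r_\ell^\tau\|u\|_\Hk$. Therefore
\begin{equation}\label{eq:ubound}
h^\tau\|u\|_\Hk\lesssim h^\tau\|W\|_\Hk+\sum_{\ell=0}^Lt_\ell^\tau\,h^{2\tau}\|\Psi\|_{L^2(U_\ell)} .
\end{equation}
Let $\ell\ge1$. If $U_\ell$ meets $B(x_i,h)$, then some $a'\in A_{\ell-1}$ with $B_{a'}\cap B(x_i,h)\ne\emptyset$ is not full. So one of a bounded number of test balls $Q$, determined by $x_i$, contains no node, and $n\mu(Q)\gtrsim t_\ell^N$. The pointwise part of Lemma~\ref{lem:sum} and \eqref{eq:Mmoment} give
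\[
h^{4\tau}\,\E\|\Psi\|_{L^2(U_\ell)}^2\lesssim e^{-ct_\ell^N}\,\E y_1^2 .
\]
The term $\ell=0$ is covered by \eqref{eq:three}. Minkowski's inequality in \eqref{eq:ubound} now yields $h^{2\tau}\E\|u\|_\Hk^2\lesssim\E y_1^2$.

\medskip\noindent
\textbf{Step 3: The coefficients at isolated nodes.}
If $x_i$ is isolated, then $\langle S,b_i\rangle_\Hk=0$. By \eqref{eq:decomp},
\[
\alpha_i=\langle G-u,b_i\rangle_\Hk=\langle W-u,b_i\rangle_\Hk-\int\Psi b_i .
\]
Hence \eqref{eq:bessel} gives
\[
h^{2\tau+2\nu}\sum_{x_i\text{ isolated}}\alpha_i^2\lesssim h^{2\tau}\|W-u\|_\Hk^2+h^{4\tau}\|\Psi\|_{L^2}^2 .
\]
By Steps 1 and 2, all three terms in \eqref{eq:crit} have expectation $\lesssim\E y_1^2$. Proposition~\ref{prop:holes} completes the proof.
\end{proof}

\section{Divergence for continuous functions in dimensions one and two}\label{sec6}

Let $l_1,\dots,l_n$ be the Lagrange functions of $X_n$, and put
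\[
V_n:=\sum_{i=1}^n\|l_i\|_{\LO}^2 .
\]
This quantity measures the amplification of noise. Suppose that $y_i=f(x_i)+\sigma\eta_i$, where the $\eta_i$ are independent, identically distributed, independent of the nodes, centered and of variance one. Then
\begin{equation}\label{eq:noise}
\E\bigl[\|f-s_n\|_{\LO}^2\bigm|x_1,\dots,x_n\bigr]=\|f-\Pi_nf\|_{\LO}^2+\sigma^2V_n .
\end{equation}
We prove divergence under either of the following assumptions:
\begin{itemize}
\item[(D1)] $N\le2$, and $k$ is a Sobolev kernel of order $\tau>N/2+1$;
\item[(D2)] $N=1$, and $k$ is a regular Sobolev kernel of order $\tau\ge5/4$.
\end{itemize}
Fix a ball $B_0$ with $\overline{B_0}\subset\Omega$. A node $x_i\in B_0$ is \emph{paired} if exactly one other node lies within distance $h$ of it, and its distance $\varepsilon_ih$ from that node satisfies $\varepsilon_i\le1/2$.

\begin{lemma}\label{lem:lower}
Let $n$ be sufficiently large.
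\begin{itemize}
\item[(a)] For every Sobolev kernel and every isolated node $x_i\in B_0$, we have $\|l_i\|_{\LO}^2\gtrsim1/n$.
\item[(b)] Under (D1) or (D2), every paired node satisfies $\|l_i\|_{\LO}^2\gtrsim\varepsilon_i^{-N}/n$, provided that $\varepsilon_i\ge\varepsilon_0>0$. The threshold for $n$ may depend on $\varepsilon_0$, but the implied constant does not.
\end{itemize}
\end{lemma}
\begin{proof}
Put $B=B(0,1)$ and $v(z)=l_i(x_i+hz)$. For large $n$ we have $B(x_i,h)\subset\Omega$, so
\[
\|v\|_{L^2(B)}^2\le n\|l_i\|_{\LO}^2,\qquad|v|_{W_2^\tau(B)}\lesssim h^\nu\|l_i\|_\Hk .
\]
For an integer $0\le r<\nu$, the embedding $W_2^\tau(B)\subset C^r(\overline B)$ is compact. Hence, for every $\delta>0$,
\begin{equation}\label{eq:ehrling}
\|v\|_{C^r(\overline B)}\le\delta\,h^\nu\|l_i\|_\Hk+C_\delta\|v\|_{L^2(B)} .
\end{equation}

(a) By minimality, $h^\nu\|l_i\|_\Hk\le h^\nu\|b_i\|_\Hk\lesssim1$. Use $v(0)=1$ and \eqref{eq:ehrling} with $r=0$ and a small fixed $\delta$.

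(b) Write $\varepsilon=\varepsilon_i$, and let $z_*$ be the rescaled position of the neighbor. Then $v(0)=1$, $v(z_*)=0$ and $|z_*|=\varepsilon$.

Assume (D1). Comparison with the function \eqref{eq:product}, which now has a single affine factor, gives $h^\nu\|l_i\|_\Hk\lesssim1/\varepsilon$. On the other hand, $\|\nabla v\|_{L^\infty(B)}\ge1/\varepsilon$. Thus \eqref{eq:ehrling} with $r=1$ and a small fixed $\delta$ gives $\|v\|_{L^2(B)}^2\gtrsim\varepsilon^{-2}\ge\varepsilon^{-N}$.

Assume (D2). The embedding of $W_2^\tau(B)$ into the H\"older space of exponent $3/4$ gives
\[
\varepsilon^{-3/4}\lesssim\|v\|_{L^2(B)}+h^\nu\|l_i\|_\Hk .
\]
If the first term on the right is the larger one, we are done. Otherwise $\|l_i\|_\Hk\gtrsim h^{-\nu}\varepsilon^{-3/4}$. Define $\phi(x_i+hz)=\chi(z)(z_*-z)$. This function vanishes at all nodes except $x_i$, where it has modulus $\varepsilon$. The coefficient of $k(x_i,\cdot)$ in $l_i$ is $\|l_i\|_\Hk^2$. Therefore
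\[
\varepsilon\|l_i\|_\Hk^2=|\langle l_i,\phi\rangle_\Hk|=\Bigl|\int_\R l_i\,\mathcal L\phi\Bigr|,\qquad\text{where }\ \widehat{\m L\phi}=\widehat\phi/\widehat\Phi .
\]
Plancherel's theorem gives $\|\mathcal L\phi\|_{L^2(\R)}\lesssim h^{1/2-2\tau}$. By \eqref{eq:symbol}, $1/\widehat\Phi$ is a symbol of order $2\tau$, so the convolution kernel of $\mathcal L$ is smooth and rapidly decreasing away from the origin. Hence $\|\mathcal L\phi\|_{L^2(\R\setminus\Omega)}\lesssim\|\phi\|_{L^1}\lesssim h$, and
\[
\varepsilon\|l_i\|_\Hk^2\lesssim h^{1/2-2\tau}\|l_i\|_{\LO}+h\|l_i\|_\Hk .
\]
Since $\varepsilon\|l_i\|_\Hk\gtrsim h^{-\nu}\varepsilon_0^{1/4}$, the last term can be absorbed for large $n$. This leaves
\[
\|l_i\|_{\LO}\gtrsim h^{2\tau-1/2-2\nu}\varepsilon^{-1/2}=(h/\varepsilon)^{1/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:diverge}
Assume (D1) or (D2). Then $V_n\to\infty$ in probability, and there is $f\in C(\overline\Omega)$ for which the sequence $\|\Pi_nf\|_{\LO}$ is not bounded in probability.
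\end{theorem}
\begin{proof}
\textbf{Step 1: Growth of $V_n$.}
Fix $\varepsilon_0\in(0,1/4)$. For large $n$, Lemma~\ref{lem:lower} gives
\[
V_n\gtrsim\Sigma_n:=\frac1n\sum_{i=1}^n\varepsilon_i^{-N}\one\{x_i\text{ paired},\ \varepsilon_i\ge\varepsilon_0\}.
\]
Summing over the index of the neighbor, we find for large $n$ that
\[
\E\Sigma_n\ge\mu(B_0)\,\frac{(n-1)c_\mu}{n}\Bigl(1-\frac{C_\mu|B(0,1)|}{n}\Bigr)^{n-2}\int_{\varepsilon_0\le|z|\le1/2}|z|^{-N}\dd z\gtrsim\log(1/\varepsilon_0).
\]
A set of diameter at most $h$ contains at most two paired nodes. Moving one node therefore changes only a bounded number of summands of $\Sigma_n$, each by at most $\varepsilon_0^{-N}/n$. The Efron--Stein inequality for bounded differences \cite[Ch.~3]{BLM13} gives $\operatorname{Var}\Sigma_n\lesssim\varepsilon_0^{-2N}/n$. Hence $V_n\ge c\log(1/\varepsilon_0)$ with probability tending to one, where $c>0$ does not depend on $\varepsilon_0$. This proves the first claim.

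\medskip\noindent
\textbf{Step 2: Uniform boundedness in probability.}
Suppose that the second claim is false. Then the sets
\[
\Bigl\{f\in C(\overline\Omega):\ \sup_n\P\bigl(\|\Pi_nf\|_{\LO}>K\bigr)\le1/50\Bigr\},\qquad K\in\mathbb N,
\]
cover $C(\overline\Omega)$. They are closed by Fatou's lemma, so one of them contains a ball by Baire's theorem. By linearity there is $K'$ such that
\begin{equation}\label{eq:baire}
\P\bigl(\|\Pi_nf\|_{\LO}>K'\bigr)\le1/25\qquad\text{for all }n\text{ and all }f\text{ with }\|f\|_\infty\le1 .
\end{equation}

\medskip\noindent
\textbf{Step 3: Random signs.}
Fix $n$ with $\P(V_n>2K'^2)\ge3/4$. For each cube $R$ of a fine grid, choose a continuous function $0\le\theta_R\le1$, supported in the interior of $R$, that equals $1$ on most of $R$. We can arrange that, with probability at least $3/4$, the $n$ nodes lie in distinct cubes at points where $\theta_R=1$. Let $f=\sum_R\sigma_R\theta_R$, with independent uniform signs $\sigma_R$ that are independent of the nodes.

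With probability at least $1/2$ both events for the nodes occur. Conditionally on such nodes, $\Pi_nf=\sum_i\sigma_il_i$ with independent signs $\sigma_i$. Its squared $\LO$-norm has mean $V_n$ and variance $2\sum_{i\ne j}\langle l_i,l_j\rangle_{\LO}^2\le2V_n^2$. By the Paley--Zygmund inequality, it exceeds $V_n/2$ with probability at least $1/12$. So $\|\Pi_nf\|_{\LO}>K'$ with joint probability at least $1/24$. By Fubini's theorem, some fixed choice of signs contradicts \eqref{eq:baire}.
\end{proof}

\noindent We can now state the classification.

\begin{theorem}\label{thm:class}
Let $k$ be a regular Sobolev kernel of order $\tau>N/2$, for instance a Mat\'ern kernel. Let $\Omega\subset\R^N$ be a bounded Lipschitz domain, and let the nodes be independent with a common density that is bounded above and away from zero on $\Omega$. The following are equivalent.
\begin{itemize}
\item[(a)] $N\ge3$; or $N=2$ and $\tau\le2$; or $N=1$ and $\tau<5/4$.
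\item[(b)] The kernel $k$ is mean-square stable.
\item[(c)] $\E\|f-\Pi_nf\|_{\LO}^2\to0$ for every $f\in\LO$.
\item[(d)] $\|f-\Pi_nf\|_{\LO}\to0$ in probability for every $f\in C(\overline\Omega)$.
\item[(e)] $\sup_n\E V_n<\infty$.
\end{itemize}
If they hold, then in the noise model of \eqref{eq:noise}, for every $f\in\LO$,
\[
\sigma^2\lesssim\liminf_{n\to\infty}\E\|f-s_n\|_{\LO}^2\le\limsup_{n\to\infty}\E\|f-s_n\|_{\LO}^2\lesssim\sigma^2 .
\]
If they fail and $\sigma>0$, the conditional risk \eqref{eq:noise} tends to infinity in probability.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:stable} and~\ref{thm:critical} show that (a) implies (b). Theorem~\ref{thm:error} gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is clear. Taking independent signs as data gives (b)$\Rightarrow$(e). If (a) fails, then (D1) or (D2) holds, so (d) and (e) fail by Theorem~\ref{thm:diverge}.

For large $n$, a given node lies in $B_0$ and is isolated with probability bounded away from zero. Thus $\E V_n\gtrsim1$ by Lemma~\ref{lem:lower}(a); lower bounds of this type are known from \cite{RZ19,Buc22,HHLS23}. The statements on the risk now follow from \eqref{eq:noise}.
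\end{proof}

\section{Conclusion and outlook}\label{sec7}

For independent nodes with a density bounded above and away from zero, the mesh ratio does not govern mean-square convergence outside the native space. Holes are harmless for every Sobolev kernel, and the thresholds are set by close pairs. From dimension three on, such pairs are so rare that every Sobolev kernel approximates every square-integrable function, at the optimal rate for each Sobolev smoothness up to its own order. For regular kernels in dimensions one and two, this remains true exactly for $\tau<5/4$ and $\tau\le2$, respectively.

\medskip
\noindent Three questions remain. First, for Sobolev kernels that are not regular, we have not decided the cases $N=2$, $\tau=2$ and $N=1$, $1\le\tau\le3/2$. Second, Corollary~\ref{cor:as} gives almost sure convergence only for targets of positive smoothness and in the range of Theorem~\ref{thm:stable}. We do not know whether it holds for every fixed continuous target. Third, in the unstable range it would be useful to know the least smoothness of the target that restores the optimal rate. In the plane, the divergence exhibited in Section~\ref{sec6} is only logarithmic, which suggests that any positive smoothness may suffice there.

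\end{document}
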